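# One Delivery Rule for Combination Networks with Caching Relays: A Short Proof of the Zewail–Yener Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main achievability theorem of Zewail and Yener for combination networks in which each end user is connected to $r$ relays and each relay caches at most a $1/r$ fraction of the library. Existing proofs handle the data held by the relays separately from the remaining data, and obtain the convex envelope by memory sharing. Here, each relay is treated as one more cache holder, which requests nothing. One placement rule and one delivery rule then give every point of the theorem, including the convex envelope, with zero decoding error. The proof is self-contained. It retains the maximum distance separable (MDS) precoding and XOR multicasting of the original, and removes the separate relay scheme and the memory-sharing step. For rational splitting parameters and suitably divisible file sizes, adding one key per signal also gives secure delivery.

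**Index Terms.** Combination networks, caching relays, coded caching, MDS codes, secure delivery.

## I. Introduction

A cache-aided network fills its memories before the requests are known, in order to transmit less once they arrive. Maddah-Ali and Niesen [2] have shown that, with a suitable placement, one XOR can serve several users who want different files. In a *combination network*, the users reach the server only through overlapping sets of relays, so the multicasting must be fitted to the topology.

References [3] and [4] have studied this network with caches at the end users only, the latter under a resolvability condition. Zewail and Yener [1] have removed that condition and added caches at the relays. Their main result, [1, Theorem 1], gives achievable rates for both hops. Its proof assigns one MDS-coded symbol of each file to each relay and splits this symbol in two. One part is stored at the relay, cached at random by the users, and delivered uncoded. The other part is served by the scheme of [2]. Memory sharing then supplies the convex envelope.

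Later references have reduced the first-hop load or the subpacketization in various regimes [5]–[7]. The shortest derivation of the rates of [1] that we know is in [5, Section III-A]. It uses one family of schemes for empty relays, two further schemes for full relays, and memory sharing among them.

In this paper, we prove [1, Theorem 1] in full with a single scheme. Each piece of data is labeled by the set of nodes that cache it, and *the relay may appear in a label just as a user does*. Every member of a multicast group knows all terms of the group's XOR except the one it has requested. The relay requests nothing, so it already knows the XOR of every group to which it belongs. The memories and rates become averages over the labels, and the theorem follows by substitution.

The other ingredients are borrowed. Assigning one MDS symbol to each relay is the idea of [1], and we use a Reed–Solomon code [8] for it. The XOR rule is from [2]. Describing piece sizes by a probability distribution, which absorbs memory sharing, appears for the shared link in [9, Section III]. Counting the load through the number of terms per signal is as in [5]. Relays that form coded signals themselves occur in hierarchical caching [10]. Our contribution is the common treatment of relays and users, which merges the separate constructions into one. No caching result is assumed.

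Section II sets up the model, and Sections III-A to III-C contain the whole proof. Section IV applies the same rule to secure delivery. Section V discusses the extent of the simplification, and Section VI closes the paper.

## II. System Model

### A. Network Model

A server is linked to $h$ relays $\Gamma_1,\dots,\Gamma_h$. Fix $1\le r<h$. There are $K=\binom hr$ end users, one for each set of $r$ relays, and each is linked to the relays in its set. We write $\mathcal N(\Gamma_j)$ for the set of users linked to $\Gamma_j$. It has $\hat K=\binom{h-1}{r-1}$ elements. All links are noiseless and unicast.

### B. Caching Model

The library consists of $D$ files $W_1,\dots,W_D$ of $F$ bits each.

*1) Cache Placement Phase:* Before the demands are known, each relay stores at most $NF$ bits and each user stores at most $MF$ bits, all computed from the library.

*2) Delivery Phase:* User $k$ requests $W_{d_k}$, and all nodes learn $\mathbf d=(d_1,\dots,d_K)$. The server sends a message to each relay. From this message and its cache, the relay computes a message for each of its users. Each user decodes from its cache and its $r$ incoming messages.

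**Definition 1.** The tuple $(M,N,R_1,R_2)$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $F$, there is a scheme with these cache sizes such that, for every library and every $\mathbf d$:

- each server-to-relay link carries at most $(R_1+\epsilon)F$ bits;
- each relay-to-user link carries at most $(R_2+\epsilon)F$ bits;
- every user recovers its requested file exactly.

The slack $\epsilon$ is needed only to round lengths to integers.

## III. A Single Coded Caching Scheme for Relays and End Users

We work with the set formed by a relay together with its users,
$$
\mathcal C_j=\{\Gamma_j\}\cup\mathcal N(\Gamma_j).
$$
The only design parameter is the distribution of a pair $(\sigma,\tau)$ with values in $\{0,1\}\times\{0,\dots,\hat K\}$. Given this pair, form a subset of $\mathcal C_j$ by choosing a set of $\tau$ users uniformly and adding $\Gamma_j$ if $\sigma=1$. Let $p(\mathcal T)$ be the probability of obtaining $\mathcal T$. These probabilities only specify lengths, and the scheme itself is deterministic.

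We take $F$ large enough that $2^{F/r}\ge h$. Lengths are treated as integers until the rounding step in Section III-C.

### A. Cache Placement Phase

Read $W_n$ as the $r$ coefficients of a polynomial of degree less than $r$ over the field with $2^{F/r}$ elements. Fix distinct field elements $a_1,\dots,a_h$, and let $f_n^j=W_n(a_j)$, viewed as a string of $F/r$ bits. By interpolation, any $r$ of the symbols $f_n^1,\dots,f_n^h$ determine $W_n$.

Cut $f_n^j$ into pieces $f^j_{n,\mathcal T}$ of $p(\mathcal T)F/r$ bits, one for each *label* $\mathcal T\subseteq\mathcal C_j$. The placement rule is
$$
\text{every node in }\mathcal T\text{ caches }f^j_{n,\mathcal T}\text{ for all }n. \tag{1}
$$

### B. Coded Delivery Phase

For every $\mathcal S\subseteq\mathcal C_j$ that contains a user, define
$$
X_j^{\mathcal S}=\bigoplus_{\text{users }k\in\mathcal S} f^j_{d_k,\,\mathcal S\setminus\{k\}}. \tag{2}
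$$
The terms have equal length, since $p$ is unchanged by permuting the users. By (1), **each node in $\mathcal S$ has cached every term of (2) other than its own.**

The relay has no term of its own, so it can compute $X_j^{\mathcal S}$ whenever $\Gamma_j\in\mathcal S$. The server sends it the signals with $\Gamma_j\notin\mathcal S$. The relay then passes every $X_j^{\mathcal S}$ to the users in $\mathcal S$.

Consider a user $k\in\mathcal N(\Gamma_j)$ and a piece $f^j_{d_k,\mathcal T}$. If $k\in\mathcal T$, the piece is in its cache. Otherwise, the piece is its own term in $X_j^{\mathcal T\cup\{k\}}$, and it cancels the other terms. User $k$ thus obtains $f^j_{d_k}$ for each of its $r$ relays, and interpolates $W_{d_k}$.

### C. Rates

Of each symbol $f_n^j$, relay $\Gamma_j$ caches the fraction $\mathbb E[\sigma]$, and each of its users caches the fraction $\mathbb E[\tau]/\hat K$. A relay stores parts of $D$ symbols and a user stores parts of $rD$ symbols, each of $F/r$ bits. From each relay, a user receives one signal per missing piece of its requested symbol, with the length of that piece. Hence
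$$
N=\frac Dr\,\mathbb E[\sigma],\qquad M=\frac D{\hat K}\,\mathbb E[\tau],\qquad R_2=\frac1r\,\mathbb E\Big[1-\frac\tau{\hat K}\Big]. \tag{3}
$$

For the first hop, divide the length of each signal sent by the server equally among its terms. The labels in these signals are those without the relay. Such a label with $t$ users occurs in $\hat K-t$ terms, one for each user of $\Gamma_j$ outside it. Each of these terms lies in a signal with $t+1$ terms. Hence
$$
R_1=\frac1r\,\mathbb E\Big[(1-\sigma)\,\frac{\hat K-\tau}{\tau+1}\Big]. \tag{4}
$$

If the lengths are not integers, pad the files with zeros so that the symbols have $\lceil F/r\rceil$ bits. Round $p(\mathcal T)F/r$ down for every $\mathcal T\ne\emptyset$, and give all remaining bits to the label $\emptyset$. That piece gains at most $2^{\hat K+1}$ bits, is cached nowhere, and occurs only in one-term signals. Thus decoding is unaffected, no cache grows, and the rates increase by at most $O(1/F)$.

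Every distribution of $(\sigma,\tau)$ therefore gives an achievable tuple (3)–(4). The result of Zewail and Yener is now a substitution.

**Theorem 1** ([1, Theorem 1]). *Let $0\le N\le D/r$, let $t_1,t_2\in\{0,\dots,\hat K\}$, and let*
$$
M=\frac{(t_1-t_2)Nr}{\hat K}+\frac{t_2D}{\hat K}.
$$
*Then $(M,N,R_1,R_2)$ is achievable with*
$$
R_1=\frac{\hat K-t_2}{r(t_2+1)}\Big(1-\frac{Nr}D\Big),\qquad R_2=\frac1r\Big(1-\frac MD\Big).
$$
*Every convex combination of such tuples is also achievable.*

*Proof.* Put $\alpha=Nr/D$, and evaluate (3)–(4) for
$$
(\sigma,\tau)=\begin{cases}(1,t_1)&\text{with probability }\alpha,\\ (0,t_2)&\text{with probability }1-\alpha.\end{cases} \tag{5}
$$
This gives the stated tuple. All four quantities in (3)–(4) are expectations, so a mixture of distributions gives the corresponding convex combination of tuples. $\blacksquare$

**Remark 1.** Reference [1] states the theorem for $K\le D$ and $t_1\le\min(\hat K,\lfloor\hat KN/D\rfloor)$. Neither restriction is used above.

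**Remark 2.** If the probabilities are rational and $F$ is a large multiple of a suitable integer, no rounding occurs and (3)–(4) hold exactly.

### D. An Illustrative Example

Let $h=3$, $r=2$, $D=4$, $N=1$ and $t_1=t_2=1$, so that $\hat K=2$, $\alpha=1/2$ and $M=2$. Suppose that $\Gamma_1$ serves users $1$ and $2$. The other relays operate in the same way.

*1) Cache Placement Phase:* Each $f_n^1$ has four nonempty pieces of $F/8$ bits, labeled $\{1\}$, $\{2\}$, $\{\Gamma_1,1\}$ and $\{\Gamma_1,2\}$. The relay stores two pieces per file, which is $F$ bits in total. A user stores two pieces per file for each of its two relays, which is $2F$ bits in total.

*2) Coded Delivery Phase:* The nonempty signals at $\Gamma_1$ are
$$
X_1^{\{1,2\}}=f^1_{d_1,\{2\}}\oplus f^1_{d_2,\{1\}},\qquad
X_1^{\{\Gamma_1,1,2\}}=f^1_{d_1,\{\Gamma_1,2\}}\oplus f^1_{d_2,\{\Gamma_1,1\}}.
$$
The server sends the first, the relay computes the second, and both users receive both. Thus $R_1=1/8$ and $R_2=1/4$, in agreement with Theorem 1.

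## IV. The Same Rule with Secure Delivery

This section is not needed for Theorem 1. Delivery is *secure* if, for every fixed $\mathbf d$, the collection of all messages on both hops is independent of the library. Following [11] and [1, Section IV], we let the server place random keys in the caches and use them as one-time pads.

### A. Cache Placement Phase

Place the pieces by (1). For every signal $X_j^{\mathcal S}$, the server also draws a uniform key $\kappa_j^{\mathcal S}$ of the same length, independently of the library and of the other keys. This length does not depend on $\mathbf d$. Every node in $\mathcal S$ caches the key.

### B. Coded Delivery Phase

Run Section III-B with $X_j^{\mathcal S}\oplus\kappa_j^{\mathcal S}$ in place of $X_j^{\mathcal S}$. The key is one more term known to every node in $\mathcal S$, so the relays compute and the users decode as before. For each fixed library, the encrypted signals are jointly uniform. Every message consists of copies of these signals, so delivery is secure.

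### C. Secure Delivery Rates

The rates are unchanged. A user stores one key per received signal, which adds $rR_2$ to $M$. A relay stores one key per signal that it computes. The count leading to (4), applied to the labels that contain the relay, shows that this adds $\frac1r\mathbb E\big[\sigma\frac{\hat K-\tau}{\tau+1}\big]$ to $N$. Substituting (5) and using Remark 2 proves the following.

**Theorem 2.** *Let $\alpha\in[0,1]$ be rational, let $t_1,t_2\in\{0,\dots,\hat K\}$, and put $\mu=(\alpha t_1+(1-\alpha)t_2)/\hat K$. For all sufficiently large $F$ divisible by a suitable integer, there is a zero-error scheme with secure delivery and*
$$
M=1+(D-1)\mu,\qquad N=\frac\alpha r\Big(D+\frac{\hat K-t_1}{t_1+1}\Big),
$$
$$
R_1=(1-\alpha)\frac{\hat K-t_2}{r(t_2+1)},\qquad R_2=\frac{1-\mu}r.
$$

**Remark 3.** For the same $t_1$, $t_2$ and relay-held fraction $\alpha$, the construction in [1, Section IV] has the same $M$, $R_1$ and $R_2$, and uses $N=\frac\alpha r(D+\hat K-t_1)$. Rule (2) thus divides the relay's key storage by $t_1+1$, because each signal computed by the relay serves $t_1+1$ users. In this comparison, we read the denominator $N+\hat K-t_1$ in the formula for $M$ in [1, Theorem 3] as $D+\hat K-t_1$, as the piece sizes there require.

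## V. Discussion

### A. Steps That Are Removed

In both [1] and [5], the data held by the relays has its own placement, delivery and accounting. Here, all of that is replaced by the observation that the relay has no term in (2). Both references then join schemes by memory sharing. Here, a point of the convex envelope is an instance of the same scheme, and the decoding argument has already covered it. Compared with [1], the proof also needs no random caching, no ordering of the users at each relay, and no identities between binomial coefficients.

### B. Steps That Remain

The simplification is in the structure of the argument, and it introduces no new coding technique. For $N=0$ and constant $\tau$, our scheme coincides with that of [1].

Some MDS code is unavoidable in any construction that meets the points of Theorem 1 exactly and without error. Take $N=D/r$ and $t_1=t_2=0$, so that $M=R_1=0$. A user then sees only functions of the caches of its $r$ relays, yet it may request any file. Hence any $r$ of the $h$ relay caches, each of $DF/r$ bits, determine the $DF$-bit library. This is the defining property of an $(h,r)$ MDS code.

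## VI. Conclusion

We have proved the main achievability theorem of [1], including its convex envelope, from one placement rule and one delivery rule. The step that makes this possible is to count each relay as a cache holder without a request. With one key per signal, the same rules give secure delivery for rational parameters. The lower bounds and the secure caching theorems of [1] are separate results and have not been treated here.
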